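# $H_\infty$ state feedback for linear discrete-time systems without a disturbance model: the worst-case loss is logarithmic in the number of control inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-learning designs for $H_\infty$ control find out how the disturbance enters the plant by exciting and recording it. This study determines how much attenuation is lost when the disturbance can be neither excited nor measured and its input matrix is unknown. We consider linear time-invariant discrete-time systems with full state measurement, positive definite weights, and a known stabilizable pair $(A,B)$. For a plant with $m$ control inputs, one causal law attains the optimal attenuation level within a factor $25+3\log_2m$ for all disturbance matrices simultaneously. For a single input the factor is $7/2$. Neither bound depends on the order of the plant, its conditioning, or the number of disturbances. The order $\log m$ is optimal in the worst case. Nonlinear adaptation is essential: for linear laws, the worst-case factor over plants with $n$ states has order $\log n$, even with one input. The guarantee persists, with an explicit correction, when $(A,B)$ is replaced by a sufficiently accurate estimate. The nonlinear law is defined through a minimax Q-function of the observed history, and no efficient implementation is claimed.

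**Key words:** $H_\infty$ control; Zero-sum dynamic game; Unmeasured disturbance; Adaptive control; Nehari problem; Martingale inequality

## 1 Introduction

Reinforcement learning and adaptive dynamic programming seek good controllers from observed trajectories. For the linear quadratic regulator (LQR), experiments on the control input are enough, because the optimal gain does not depend on where the noise enters.

$H_\infty$ control is different, since its optimal gain depends on the disturbance matrix $D$ (Başar and Bernhard, 1995). Model-free designs obtain this information by treating the disturbance as a second input, which is excited and recorded during learning (Al-Tamimi et al., 2007; Kiumarsi et al., 2017). The minimax Q-learning method of Li et al. (2022) assigns a behavior policy to each player, and in its power system example the load is driven by a sum of sinusoids. An actual load cannot be commanded and is often not measured. It is therefore natural to ask how close a controller can come to the $H_\infty$ optimum with no access to the disturbance.

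Several lines of work bear on this question. Bounding an $H_\infty$ norm by twice the sum of the Hankel singular values (Glover, 1984) shows that the LQR gain loses at most a factor $O(n)$, where $n$ is the order of the plant. Regret-optimal control reduces the design to a Nehari problem, whose solution depends on $D$ (Sabag et al., 2021). Competitive control compares with a clairvoyant controller (Goel and Hassibi, 2021; Sabag et al., 2022), but the resulting ratio is unbounded even over scalar plants. Online control competes with the best linear law in hindsight, up to an additive term that depends on the horizon and the disturbance amplitude (Agarwal et al., 2019; Xu, 2026). Minimax adaptive control treats uncertainty in $A$ or $B$ for a given disturbance channel (Rantzer, 2021, 2026). To our knowledge, these approaches give no multiplicative guarantee that is uniform in both the plant and $D$.

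We prove such a guarantee for state feedback with positive definite weights and a stabilizable pair $(A,B)$. The results are as follows:

1. Given $(A,B)$, one nonlinear law is within a factor $25+3\log_2m$ of optimal for every $D$, where $m$ is the number of control inputs. For $m=1$ the factor is $7/2$ (Theorem 2). This main result concerns attainable performance, not computation. The order $\log m$ cannot be improved in the worst case (Theorem 4).

2. An explicit linear law attains the factor $8(1+\ln n)$ (Theorem 1). On certain single-input plants, every linear law loses at least $(\ln n)/6$ (Theorem 4). The advantage of nonlinear adaptation is thus unbounded.

3. The nonlinear law may be built from a sufficiently accurate estimate of $(A,B)$ (Theorem 3). Exciting input–state data with an unmeasured disturbance of finite energy provide such an estimate.

The main proof combines three known ideas: the matrix square-root weights of adaptive gradient methods (Duchi et al., 2011), the passage from Bayesian values to online strategies (Rakhlin et al., 2012), and a matrix maximal inequality in the spirit of Nazarov et al. (2002). The new step is to adapt one weight both to the observed disturbances and to the spectrum of the prediction error.

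Notations: $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the operator norm of a matrix or the $\ell^2$ norm of a sequence. $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms, and $\preceq$ is the semidefinite order. Signals vanish at negative times. For a sequence $f$, we write $\hat f(\omega)=\sum_kf_k\omega^k$. Integrals without a stated measure are averages over the circle $|\omega|=1$.

## 2 Problem statement

Consider the system

$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad d_k=Dw_k,\qquad x_0=0,\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $w\in\ell^2$. The real matrix $D$ may have any number of columns. Throughout, $(A,B)$ is stabilizable, $S,R\succ0$, and $z_k=(S^{1/2}x_k,R^{1/2}u_k)$.

A *law* $\pi$ is a sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. Define

$$\gamma(\pi,D)=\inf\{\gamma\ge0:\|z\|\le\gamma\|w\|\text{ for all }w\in\ell^2\},\qquad\gamma^*(D)=\inf_\pi\gamma(\pi,D).$$

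Thus $\gamma^*(D)$ is the optimal attenuation level for a designer who knows $D$. The *loss factor* of $\pi$ is $\sup_{D\ne0}\gamma(\pi,D)/\gamma^*(D)$. A controller that knows $(A,B)$ can compute the past values of $d$, but not their factorization into $D$ and $w$.

Let $P$ be the stabilizing solution of the LQR Riccati equation, and put

$$H=R+B^{\rm T}PB,\quad K=H^{-1}B^{\rm T}PA,\quad F=A-BK,\quad G_j=H^{-1/2}B^{\rm T}(F^{\rm T})^jP.$$

For $k\ge0$, define $v_k$ and $y_k$ by

$$u_k=-Kx_k-H^{-1/2}v_k,\qquad y_k=\sum_{j\ge0}G_jd_{k+j}.\tag{2}$$

Let $\Gamma_D=[G_{i+j}D]_{i,j\ge0}$ be the associated Hankel operator. The following reduction is known (Hassibi et al., 1999; Sabag et al., 2021). We prove the form that we need.

**Lemma 1** There is a function $J_0\ge0$ such that $\|z\|^2=J_0(d)+\|y-v\|^2$ whenever $d,v\in\ell^2$. Moreover,

$$J_0(Dw)\le\gamma^*(D)^2\|w\|^2,\qquad\|\Gamma_D\|\le\gamma^*(D).$$

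**Proof** Since $F$ is stable, $x\in\ell^2$. Put $a_k=Ax_k+Bu_k$. The Riccati equation gives $|z_k|^2+a_k^{\rm T}Pa_k-x_k^{\rm T}Px_k=|v_k|^2$. Summation yields

$$\|z\|^2=\|v\|^2+\sum_k(2a_k^{\rm T}Pd_k+d_k^{\rm T}Pd_k).$$

With $p_k=\sum_{j\ge0}(F^{\rm T})^jPd_{k+j}$, we have

$$\sum_ka_k^{\rm T}Pd_k=\sum_k(a_k-Fa_{k-1})^{\rm T}p_k=\sum_k(Fd_{k-1})^{\rm T}p_k-\langle v,y\rangle.$$

Completing the square proves the identity, and the choice $v=y$ shows that $J_0\ge0$.

Suppose $\gamma(\pi,D)<\gamma$. Then $v\in\ell^2$, and both $J_0(Dw)$ and $\|y-v\|^2$ are at most $\gamma^2\|w\|^2$. The law gives zero input when $w=0$. Hence, if $w$ vanishes before time $\tau$, then $v_k=0$ for $k\le\tau$, and

$$\sum_{i=0}^\tau\Big|\sum_{j\ge0}G_{i+j}Dw_{\tau+j}\Big|^2\le\gamma^2\|w\|^2.$$

Letting $\tau\to\infty$ gives $\|\Gamma_D\|\le\gamma$. ∎

It therefore suffices to choose $v_k$ from $d_0,\dots,d_{k-1}$ so that

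$$\|y-v\|\le\kappa\|\Gamma_D\|\|w\|\quad\text{whenever }d=Dw.\tag{3}$$

Law (2) then has loss factor at most $\sqrt{1+\kappa^2}$.

## 3 Offline design of one linear law for all disturbance matrices

We first examine what can be achieved without adaptation. The construction uses the exponential kernels of Jones (1983), together with the fact that all the operators $\Gamma_D$ map into one space of dimension at most $n$.

**Lemma 2** Let $\Lambda=2\sqrt2(1+\ln n)$. There is a bounded function $E(\omega)\sim\sum_{j\in\mathbb Z}E_j\omega^j$ on the circle such that $E_{-j}=G_j$ for $j\ge0$ and $\|E(\omega)D\|\le{\rm e}\Lambda\|\Gamma_D\|$ for every $D$.

**Proof** Let $O$ be an isometry from $\mathbb R^{n'}$, $n'\le n$, onto the space of sequences $(H^{-1/2}B^{\rm T}(F^{\rm T})^j\xi)_{j\ge0}$, $\xi\in\mathbb R^n$. Its blocks $O_j$ decay exponentially, and $\Gamma_D=OO^{\rm T}\Gamma_D$. For $|\zeta|<1$, put $t=1-|\zeta|^2$ and

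$$\varphi(\zeta)=\Big\|\sum_j(j+1)\zeta^jO_j\Big\|,\qquad g(\zeta)=\sum_j(j+1)(j+2)\zeta^jG_j.$$

Since $g=2\sum_{i,j}(i+1)\zeta^{i+j}G_{i+j}$, we have

$$\|gD\|\le2\varphi t^{-1/2}\|\Gamma_D\|.\tag{4}$$

Let ${\rm d}a$ be normalized area measure on the disc. Then $\int\zeta^i\bar\zeta^jt\,{\rm d}a=\delta_{ij}/((j+1)(j+2))$. From $\|O\|\le1$ and $\sum_j\|O_j\|_F^2\le n$, we obtain

$$\varphi^2\le2t^{-3},\qquad\int\varphi^2t\,{\rm d}a\le n.\tag{5}$$

Define

$${\rm d}\nu=2\varphi t^{1/2}{\rm d}a,\qquad h_s(\omega)=\int_{|\eta|\ge s}\frac{1+\eta\omega}{1-\eta\omega}\,{\rm d}\nu(\eta),\qquad\mathcal P(\eta)=\frac{1-|\eta|^2}{|1-\eta|^2}.$$

Because $\nu$ has bounded density, $h_s$ is analytic in the disc and continuous on its closure. We claim that

$$\operatorname{Re}h_{|\zeta|}(\bar\zeta)=\int_{|\eta|\ge|\zeta|}\mathcal P(\eta\bar\zeta)\,{\rm d}\nu(\eta)\le\Lambda.\tag{6}$$

Let $t_0=1-|\zeta|^2$. On each circle $|\eta|=\text{const}$, the function $\mathcal P(\eta\bar\zeta)$ has mean $1$ and mean square at most $2/t_0$. By the first bound in (5), the region $t_0/n\le1-|\eta|^2\le t_0$ contributes at most $2\sqrt2\ln n$. The remaining region has area $t_0/n$. By Cauchy–Schwarz and the second bound, it contributes at most $2(2/n)^{1/2}n^{1/2}$. This proves (6).

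Now set

$$k_\zeta(\omega)=\frac{\omega}{\omega-\bar\zeta}\cdot\frac{1-|\zeta|^2}{1-\zeta\omega}\exp\frac{h_{|\zeta|}(\bar\zeta)-h_{|\zeta|}(\omega)}{\Lambda},\qquad E(\omega)=\int g(\zeta)k_\zeta(\omega)\,t\,{\rm d}a(\zeta).$$

The factor multiplying $\omega/(\omega-\bar\zeta)$ is analytic and equals $1$ at $\bar\zeta$. Therefore the coefficient of $\omega^{-j}$ in $k_\zeta$ is $\bar\zeta^j$ for $j\ge0$.

Fix $|\omega|=1$ and write $b(s)=\operatorname{Re}h_s(\omega)\ge0$. By (6),

$$|k_\zeta(\omega)|\le{\rm e}\,\mathcal P(\zeta\omega)\,{\rm e}^{-b(|\zeta|)/\Lambda}.$$

This bound justifies Fubini's theorem, which gives $E_{-j}=G_j$. It also gives

$$\int|k_\zeta(\omega)|\,{\rm d}\nu(\zeta)\le{\rm e}\int_0^1(-b'(s))\,{\rm e}^{-b(s)/\Lambda}\,{\rm d}s\le{\rm e}\Lambda.$$

Together with (4), this proves the norm bound. ∎

**Theorem 1** Let $N$ be a positive integer with $N\ge10\sum_jj\|O_j\|$. Law (2) with

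$$v_k=-\sum_{j=1}^N(1-j/N)(\operatorname{Re}E_j)\,d_{k-j}$$

is linear, time-invariant, and has loss factor at most $8(1+\ln n)$.

**Proof** The map $d\mapsto y-v$ is a convolution. Its symbol is the Fejér mean of $(E(\omega)+\overline{E(\bar\omega)})/2$ plus $\sum_{j\ge0}\min(1,j/N)G_j\omega^{-j}$. The first term inherits the bound of Lemma 2. The second adds at most $0.1\|\Gamma_D\|$, because $\|G_jD\|\le\|O_j\|\|\Gamma_D\|$. Thus (3) holds with $\kappa={\rm e}\Lambda+0.1$, and $\sqrt{1+\kappa^2}\le8(1+\ln n)$. ∎

## 4 Online minimax law based on state measurements

We now remove the dependence on $n$ by adapting to the observed sequence $d$.

### 4.1 Derivation of the online minimax law

For a finitely supported sequence $d$, define

$$\|d\|_\star=\inf\{\|\Gamma_D\|\|w\|:d=Dw\}.$$

This quantity can be determined from $d$ alone. With $\ell=\log_2m$, fix the constants

$$c_m=\min\{4m,\ 3\ell^2+62\ell+264\},\qquad\kappa^2=\tfrac94(1+c_m),\qquad\rho_m=\sqrt{1+\kappa^2}.\tag{7}$$

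Then $\rho_1=7/2$ and $\rho_m\le25+3\log_2m$.

A *scenario* is a probability distribution on finitely many finitely supported sequences $d$. For a history $(d_{<k},v_{<k})$, define

$$\mathcal V_k=\sup_\mu\mathbb E_\mu\Big[\sum_{\tau<k}|y_\tau-v_\tau|^2+\sum_{\tau\ge k}|y_\tau-\mathbb E_\mu(y_\tau\mid d_{<\tau})|^2-\kappa^2\|d\|_\star^2\Big],\tag{8}$$

where $\mu$ ranges over the scenarios whose sequences all begin with $d_{<k}$. The Q-function $Q_k(v,\xi)$ is the value of $\mathcal V_{k+1}$ after the history is extended by $v_k=v$ and $d_k=\xi$. Scenarios are only a design device, and the actual disturbance is arbitrary.

**Algorithm 1** Online minimax law

1. Compute $P$, $K$, $H$, and $F$, and set $k=0$. // Initialization
2. If $k\ge1$, form $d_{k-1}=x_k-Ax_{k-1}-Bu_{k-1}$. // Residual
3. Let $v_k$ be the point of least norm in $\{v:\sup_\xi Q_k(v,\xi)\le0\}$. // Minimax step
4. Apply $u_k=-Kx_k-H^{-1/2}v_k$, increase $k$, and return to step 2.

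### 4.2 Performance analysis of the online minimax law

The task is to show that step 3 is always feasible. This will follow from $\mathcal V_0\le0$, for which we prepare three lemmas. The first collects standard facts on the matrix geometric mean (Bhatia, 2007).

**Lemma 3** For $\Sigma,\Xi\succ0$, let

$$\Phi(\Sigma,\Xi)=\|\Xi^{1/2}\Sigma^{1/2}\|_1,\qquad W(\Sigma,\Xi)=\Xi^{-1/2}(\Xi^{1/2}\Sigma\Xi^{1/2})^{1/2}\Xi^{-1/2}.$$

The matrix $W=W(\Sigma,\Xi)$ is nondecreasing in $\Sigma$ and nonincreasing in $\Xi$, and $\operatorname{tr}W\Xi=\Phi(\Sigma,\Xi)$. For all $\Sigma',\Xi'\succ0$,

$$\operatorname{tr}W^{-1}(\Sigma-\Sigma')+\operatorname{tr}W(\Xi-\Xi')\le2\Phi(\Sigma,\Xi)-2\Phi(\Sigma',\Xi').\tag{9}$$

In particular, $\Phi$ is nondecreasing in both arguments.

**Proof** The matrix $W$ is the unique positive definite solution of $W\Xi W=\Sigma$. Hence $W^{-1}=W(\Xi,\Sigma)$ and $\operatorname{tr}W^{-1}\Sigma=\operatorname{tr}W\Xi=\Phi(\Sigma,\Xi)$. Both monotonicity statements for $W$ follow from that of the matrix square root. Finally,

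$$2\Phi(\Sigma',\Xi')\le2\|\Xi'^{1/2}W^{1/2}\|_F\|W^{-1/2}\Sigma'^{1/2}\|_F\le\operatorname{tr}W\Xi'+\operatorname{tr}W^{-1}\Sigma',$$

which is (9). ∎

The next lemma is the only place where $m$ enters. It is a dual form of the matrix Carleson embedding bound of Nazarov et al. (2002). We prove it directly, using jump-counting stopping times of the kind found in Pisier and Xu (1988).

**Lemma 4** Let $X_{-1}=0,X_0,\dots,X_T$ be a $\mathbb C^m$-valued martingale on a finite probability space. There are matrices $0=\Omega_{-1}\preceq\Omega_0\preceq\dots\preceq\Omega_T$, with $\Omega_k$ a Borel function of $X_0,\dots,X_k$, such that

$$X_kX_k^*\preceq\Omega_k,\qquad\mathbb E\operatorname{tr}\Omega_T\le c_m\mathbb E|X_T|^2.$$

**Proof** Put $\bar X_k=\max_{j\le k}|X_j|$. Doob's inequality states that $\mathbb E\bar X_T^2\le4\mathbb E|X_T|^2$. The choice $\Omega_k=\bar X_k^2I$ therefore gives the constant $4m$.

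For the other constant, let $L=\lceil\ell/2\rceil+1$. For each $i\in\mathbb Z$, start from $a^i_{-1}=0$. If $|X_k-a^i_{k-1}|>2^i$, set $a^i_k=X_k$ and call $k$ a *reset* at level $i$. Otherwise set $a^i_k=a^i_{k-1}$. Then $|X_k-a^i_k|\le2^i$, and $b^i_k=a^i_k-a^{i+1}_k$ has norm at most $3\cdot2^i$.

Let $\mathcal B^i_k$ be the set of nonzero values $b^i_j$ with $j\le k$ and $\bar X_j\le2^{i+L}$. If $\bar X_k=0$, put $\Omega_k=0$. Otherwise choose the integer $p$ with $2^{p-1}<\bar X_k\le2^p$, and put

$$\Omega_k=(L+1)\Big(4^{p-L}I+\sum_i\sum_{b\in\mathcal B^i_k}bb^*\Big).$$

This sequence is nondecreasing. Since $a^p_k=0$,

$$X_k=(X_k-a^{p-L}_k)+\sum_{i=p-L}^{p-1}b^i_k,$$

and Cauchy–Schwarz gives $X_kX_k^*\preceq\Omega_k$.

Let $n_i$ count the resets at level $i$ that occur at times $j$ with $\bar X_j\le2^{i+L}$. The set $\mathcal B^i_T$ has at most $n_i+n_{i+1}$ elements. Since $m\le4^{L-1}$,

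$$\operatorname{tr}\Omega_T\le(L+1)\Big(\bar X_T^2+\tfrac{45}4\sum_i4^in_i\Big).$$

The first reset occurs when $|X_k|$ first exceeds $2^i$. Between consecutive resets, the martingale moves by more than $2^i$. Stop it when it first exceeds $2^{i+L}$ in norm. Orthogonality of increments between stopping times gives

$$4^i\,\mathbb En_i\le4^i\,\mathbb P(\bar X_T>2^i)+\mathbb E\sum_j|X_j-X_{j-1}|^2\,\mathbf 1\{2^i<\bar X_{j-1}\le2^{i+L}\}.$$

Each increment is counted for at most $L$ values of $i$, and $\sum_i4^i\mathbf 1\{\bar X_T>2^i\}\le\frac43\bar X_T^2$. Hence $\mathbb E\sum_i4^in_i\le(L+16/3)\mathbb E|X_T|^2$. The resulting constant is

$$(L+1)(64+45L/4)\le(\ell/2+3)(6\ell+88)=3\ell^2+62\ell+264.\qquad∎$$

For a finitely supported $\mathbb R^m$-valued sequence $f$, define

$$(\mathcal Lf)_s=\sum_{j\ge0}G_j^{\rm T}f_{s-j},\qquad N_k(f)=\sum_{s\ge k}(\mathcal Lf)_s(\mathcal Lf)_s^{\rm T}.$$

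We use the matrix Nehari theorem (Page, 1970): for each $D$, there is a function $\Psi$ on the circle with $\operatorname{ess\,sup}\|\Psi\|=\|\Gamma_D\|$ whose coefficient of $\omega^{-j}$ is $G_jD$ for all $j\ge0$.

**Lemma 5** To every integrable $m\times m$ function $\Omega(\omega)\succeq0$ one can assign a real $n\times n$ matrix $\mathcal X(\Omega)\succeq0$, nondecreasing in $\Omega$, such that:

(i) if $f$ is supported in $[0,k]$ and $\hat f\hat f^*\preceq\Omega$, then $N_k(f)\preceq\mathcal X(\Omega)$;

(ii) $\operatorname{tr}D^{\rm T}\mathcal X(\Omega)D\le\|\Gamma_D\|^2\int\operatorname{tr}\Omega$ for every $D$.

**Proof** For $\xi\in\mathbb R^n$, set

$$\xi^{\rm T}\mathcal X(\Omega)\xi=\inf_\psi\int\psi^*\Omega\psi,$$

where $\psi$ ranges over bounded functions whose coefficient of $\omega^{-j}$ is $G_j\xi$ for all $j\ge0$. This is the squared distance, in a Hilbert seminorm, from $\sum_jG_j\xi\omega^{-j}$ to a fixed subspace. It is therefore a quadratic form in $\xi$, and it is nondecreasing in $\Omega$.

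In (i), the coefficient of $\omega^s$ in $\psi^*\hat f$ equals $\xi^{\rm T}(\mathcal Lf)_s$ for every $s\ge k$. Bessel's inequality gives $\xi^{\rm T}N_k(f)\xi\le\int|\psi^*\hat f|^2\le\int\psi^*\Omega\psi$.

For (ii), the columns of $\Psi$ are admissible for the columns of $D$. Thus the left side is at most $\int\operatorname{tr}\Psi^*\Omega\Psi$, which gives the bound. ∎

The central estimate is the following.

**Lemma 6** For every scenario, the error $e_k=y_k-\mathbb E(y_k\mid d_{<k})$, $k\ge0$, satisfies $\mathbb E\|e\|^2\le\kappa^2\,\mathbb E\|d\|_\star^2$. Equivalently, $\mathcal V_0\le0$.

**Proof** Let all sequences of the scenario be supported in $[0,T]$. Put $\mathcal F_k=\sigma(d_0,\dots,d_k)$, and define the sequences

$$e^k=\mathbb E(e\mid\mathcal F_k),\qquad g^k=e^k-e^{k-1}.$$

Then $e^{-1}=0$ and $e^T=e$. Both $e^k$ and $g^k$ are supported in $[0,k]$, because $\mathbb E(e_\tau\mid\mathcal F_{\tau-1})=0$. With $q_k=(\mathcal Le^k)_k$, we have

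$$\mathbb E\|e\|^2=\mathbb E\langle y,e\rangle=\sum_k\mathbb E\,d_k^{\rm T}(\mathcal Le)_k=\sum_k\mathbb E\,d_k^{\rm T}q_k.\tag{10}$$

*Step 1: the weights.* For each $\omega$, apply Lemma 4 to the martingale $\hat e^k(\omega)$ to obtain $\Omega_k(\omega)$. Fix $\varepsilon>0$, and let

$$V_k=\mathbb E(N_k(g^k)\mid\mathcal F_{k-1}),\qquad\Sigma_k=\varepsilon I+\sum_{j\le k}d_jd_j^{\rm T},\qquad\Xi_k=\varepsilon I+\sum_{j\le k}V_j+\mathcal X(\Omega_k),$$

with $\Sigma_{-1}=\Xi_{-1}=\varepsilon I$. Put $\Xi_k^-=\Xi_{k-1}+V_k$. Lemma 5 gives

$$\Xi_{k-1}\preceq\Xi_k^-\preceq\Xi_k,\qquad N_k(e^k)\preceq\Xi_k.$$

Define

$$W_k^-=W(\Sigma_{k-1},\Xi_k^-),\qquad W_k'=W(\Sigma_{k-1},\Xi_k),\qquad W_k=W(\Sigma_k,\Xi_k).$$

The matrix $W_k^-$ is $\mathcal F_{k-1}$-measurable. By Lemma 3,

$$W_k'\preceq W_k^-\preceq W_{k-1},\qquad W_k'\preceq W_k.\tag{11}$$

The increments

$$\alpha_k=\Phi(\Sigma_{k-1},\Xi_k^-)-\Phi(\Sigma_{k-1},\Xi_{k-1}),\qquad\beta_k=\Phi(\Sigma_k,\Xi_k)-\Phi(\Sigma_{k-1},\Xi_k)$$

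are nonnegative, and $\sum_k(\alpha_k+\beta_k)\le\Phi(\Sigma_T,\Xi_T)$. Lemma 3 also gives

$$\operatorname{tr}W_k^-V_k\le2\alpha_k,\qquad d_k^{\rm T}W_k^{-1}d_k\le2\beta_k,\qquad\operatorname{tr}(W_k-W_k')\Xi_k=\beta_k.\tag{12}$$

*Step 2: telescoping.* From (11), (12), and $N_k(e^k)\preceq\Xi_k$, we obtain

$$q_k^{\rm T}W_kq_k+\operatorname{tr}W_kN_{k+1}(e^k)=\operatorname{tr}W_kN_k(e^k)\le\operatorname{tr}W_k^-N_k(e^k)+\beta_k.$$

The map $N_k$ is quadratic, so $\mathbb E(N_k(e^k)\mid\mathcal F_{k-1})=N_k(e^{k-1})+V_k$. Consequently,

$$\mathbb E\operatorname{tr}W_k^-N_k(e^k)\le\mathbb E\operatorname{tr}W_{k-1}N_k(e^{k-1})+2\mathbb E\alpha_k.$$

Summing over $k$ gives $\mathbb E\sum_kq_k^{\rm T}W_kq_k\le\mathbb E\sum_k(2\alpha_k+\beta_k)$. Since $2d_k^{\rm T}q_k\le d_k^{\rm T}W_k^{-1}d_k+q_k^{\rm T}W_kq_k$, Eqs. (10) and (12) yield

$$\mathbb E\|e\|^2\le\tfrac32\,\mathbb E\,\Phi(\Sigma_T,\Xi_T).\tag{13}$$

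By continuity of $\Phi$, inequality (13) remains valid at $\varepsilon=0$.

*Step 3: comparison with any factorization.* Set $\varepsilon=0$ and

$$Z=\sum_k\mathbb E(\|g^k\|^2\mid\mathcal F_{k-1})+\int\operatorname{tr}\Omega_T.$$

Orthogonality, Lemma 4, and Parseval's identity give $\mathbb EZ\le(1+c_m)\mathbb E\|e\|^2$. Apply Lemma 5 to $\Omega_T$ and to each $\hat g^k(\hat g^k)^*$. This shows that, at every sample point,

$$\operatorname{tr}D^{\rm T}\Xi_TD\le\|\Gamma_D\|^2Z\quad\text{for all }D.$$

We may therefore let $D$ depend on the sample point. For any factorization $d=Dw$,

$$\Phi(\Sigma_T,\Xi_T)=\|\Xi_T^{1/2}D\,[w_0\ \cdots\ w_T]\|_1\le\|\Xi_T^{1/2}D\|_F\|w\|\le Z^{1/2}\|\Gamma_D\|\|w\|.$$

Thus $\Phi(\Sigma_T,\Xi_T)\le Z^{1/2}\|d\|_\star$. By (13) and Cauchy–Schwarz,

$$\mathbb E\|e\|^2\le\tfrac32\big((1+c_m)\mathbb E\|e\|^2\big)^{1/2}\big(\mathbb E\|d\|_\star^2\big)^{1/2},$$

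which proves the claim. ∎

**Theorem 2** Let $(A,B)$ be known and stabilizable, and let $S,R\succ0$. Algorithm 1 is well defined, and the resulting law $\pi$ satisfies

$$\gamma(\pi,D)\le\rho_m\gamma^*(D)\quad\text{for every }D,$$

where $\rho_1=7/2$ and $\rho_m\le25+3\log_2m$.

**Proof** We show by induction that $\mathcal V_k\le0$ along the run. Lemma 6 covers $k=0$.

Suppose $\mathcal V_k\le0$. Consider a scenario $\mu$ that extends the history and has a deterministic $d_k$. Let $f_\mu(v)$ be the expectation appearing in $\mathcal V_{k+1}$ when $v_k=v$. It equals $|v|^2$ plus an affine function of $v$. The set in step 3 is the intersection of the compact convex sets $\{f_\mu\le0\}$, so it suffices to show that any finitely many of them intersect.

Take scenarios $\mu_1,\dots,\mu_l$ of this type and a mixture $\mu=\sum_i\lambda_i\mu_i$. Put $\bar v=\mathbb E_\mu y_k$. Under $\mu_i$, its own conditional means have no larger mean square error than those of $\mu$. Therefore

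$$\sum_i\lambda_if_{\mu_i}(\bar v)\le\mathcal V_k\le0.$$

Apply the minimax theorem on the product of the simplex of weights and the convex hull of the points $\mathbb E_{\mu_i}y_k$. It gives a $v$ with $f_{\mu_i}(v)\le0$ for all $i$. Hence step 3 is feasible, and $\mathcal V_{k+1}\le0$ for every $d_k$.

Now let $d=Dw$ with $w\in\ell^2$. In (8), choose the point mass at the truncation of $d$ to times before $k$, and let $y^{(k)}$ be its target sequence. Then

$$\sum_{\tau<k}|y^{(k)}_\tau-v_\tau|^2\le\kappa^2\|\Gamma_D\|^2\|w\|^2.$$

Letting $k\to\infty$ and using Fatou's lemma gives (3). Lemma 1 finishes the proof. ∎

### 4.3 Design from an estimated model

We first record a superposition property. Given $D=[D_1\ D_2]$, a controller can compute $w_k'=D^\dagger d_k$, where $\dagger$ denotes the pseudoinverse and $|w_k'|\le|w_k|$. It can feed the two parts of $w'$ to two simulated copies of the plant, control each copy almost optimally, and apply the sum of the inputs. Hence $\gamma^*(D)^2\le\gamma^*(D_1)^2+\gamma^*(D_2)^2$.

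Also, $\gamma^*(tD)=t\gamma^*(D)$ for $t>0$. Apply Theorem 2 to $[tD_1\ \ t^{-1}D_2]$ and minimize over $t$. Under Algorithm 1, we obtain

$$\|z\|\le\rho_m\big(\gamma^*(D_1)\|w^1\|+\gamma^*(D_2)\|w^2\|\big)\quad\text{if }d=D_1w^1+D_2w^2.\tag{14}$$

In particular, a nonzero $x_0$ can be treated as a disturbance at time $-1$. This adds at most $\rho_m\gamma^*(I)|x_0|$ to the bound on $\|z\|$, so the state still tends to zero.

**Theorem 3** For an estimate $(\tilde A,\tilde B)$, let

$$\Delta=[(A-\tilde A)S^{-1/2}\ \ (B-\tilde B)R^{-1/2}],\qquad\delta=\gamma^*(I)\|\Delta\|.$$

If $(1+\rho_m)\delta<1$, then $(\tilde A,\tilde B)$ is stabilizable. Algorithm 1, built from this pair and applied to (1), gives a law $\tilde\pi$ with

$$\gamma(\tilde\pi,D)\le\frac{\rho_m}{1-(1+\rho_m)\delta}\,\gamma^*(D)\quad\text{for every }D.$$

**Proof** Let $\tilde\gamma^*$ denote the optimal level of the estimated plant, and let $\|\cdot\|_T$ be the norm on $[0,T]$. The estimated plant driven by $Dw$ is the true plant driven by $Dw-\Delta z$. Feed these two terms to separate simulated copies of the true plant, each controlled almost optimally. By causality,

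$$\|z\|_T\le(\gamma^*(D)+\varepsilon)\|w\|+(\delta+\varepsilon)\|z\|_T,$$

with $\varepsilon>0$ arbitrarily small. Thus $\tilde\gamma^*(D)\le\gamma^*(D)/(1-\delta)$. In particular, $\tilde\gamma^*(I)$ is finite, so the estimated pair is stabilizable.

Conversely, the true plant is the estimated plant driven by $Dw+\Delta z$. Apply (14) for the estimated plant to the truncation of this signal. It gives

$$(1-\delta)\|z\|_T\le\rho_m\big(\gamma^*(D)\|w\|+\delta\|z\|_T\big).$$

Rearrange and let $T\to\infty$. ∎

If $Y$ is a full-row-rank data matrix with columns $(x_k,u_k)$, the least-squares estimate of $[A\ B]$ has error at most $\|D\|\|w\|/\sigma_{\min}(Y)$. Suppose the disturbance has finite energy during the experiment and $\sigma_{\min}(Y)\to\infty$. Then the factor in Theorem 3 tends to $\rho_m$, although $w$ is never recorded. The guarantee concerns the resulting controller and does not include the cost of the experiment.

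## 5 Worst-case study

This section shows that the orders in Theorems 1 and 2 are sharp. The first example rests on the classical behavior of the Hilbert matrix under triangular truncation (Kwapień and Pełczyński, 1970).

**Theorem 4** (a) For every $m$, there is a controllable plant with $m$ inputs, $m^2$ states, and $S,R\succ0$ on which every law has loss factor at least $(\ln m-1)/4$.

(b) For every $n$, there is a controllable single-input plant with $n$ states and $S,R\succ0$ on which every linear law, even a time-varying one, has loss factor at least $(\ln n)/6$.

**Proof** Take $m$ delay lines of length $N$:

$$x^{i,1}_{k+1}=u^i_k+d^{i,1}_k,\qquad x^{i,j}_{k+1}=x^{i,j-1}_k+d^{i,j}_k\quad(2\le j\le N).$$

Give weight $1$ to the last cells, and a small weight $\eta>0$ to the other cells and the inputs. For every integer $k$,

$$x^{i,N}_{k+N}=u^i_k+\sum_{j=1}^Nd^{i,j}_{k+j-1}.\tag{15}$$

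Write $s_l=\sum_{j=1}^l1/j$.

(a) Let $N=m$ and $w_k\in\mathbb R^m$. For $\sigma\in\{\pm1\}^m$, define $D_\sigma$ by $d_k^{i,j}=\sigma_iw_k^{i+j-1}/j$ if $i+j-1\le m$, and $d_k^{i,j}=0$ otherwise. A controller that knows $\sigma$ recovers $w^i_k$ from $d^{i,1}_k$ and can apply

$$u^i_k=\sigma_i\sum_{1\le l\le i-2}\frac{w^l_{k+l-i}}{l-i+1}.$$

For each integer $\tau$, Eq. (15) then maps $(w^l_{\tau+l})_l$ to $(\sigma_ix^{i,N}_{\tau+i+N})_i$. The matrix of this map has entries $1/(l-i+1)$, with zero where the denominator vanishes. Its norm is at most $\pi$ by Hilbert's inequality. All other signals are finite impulse responses to $w$, so $\gamma^*(D_\sigma)\le4$ for all $\sigma$ once $\eta$ is small.

Now fix any law and draw $\sigma$ uniformly. Let $w_k$ be the $k$th unit vector for $1\le k\le m$, and zero otherwise. The input $u^i_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, whereas

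$$x^{i,N}_{i+N}=u^i_i+\sigma_is_{m-i+1}.$$

Using $\sum_{l\le m}s_l=(m+1)s_m-m$, we get

$$\mathbb E\|z\|^2\ge\sum_{l=1}^ms_l^2\ge m(s_m-1)^2.$$

Since $\|w\|^2=m$, the attenuation level for some $D_\sigma$ is at least $s_m-1\ge\ln m-1$.

(b) Let $m=1$ and $N=n$. Let row $j$ of $D_\theta$ be $(\cos j\theta,\sin j\theta)/j$. A controller that knows $\theta$ computes $w'=D_\theta^\dagger d$ and applies

$$u_k=\sum_{j=-n}^{-1}j^{-1}(\cos j\theta,\sin j\theta)\,w'_{k+j-1}.$$

Then (15) is the same sum taken over $0<|j|\le n$. Identifying $\mathbb R^2$ with $\mathbb C$, its gain is at most

$$2\max_t\Big|\sum_{j=1}^n\frac{\sin jt}j\Big|\le2\int_0^\pi\frac{\sin t}t\,{\rm d}t<3.71,$$

by the classical bound for these partial sums. The other signals are finite impulse responses with coefficients bounded uniformly in $\theta$. Hence $\gamma^*(D_\theta)\le4$ for all $\theta$ once $\eta$ is small.

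Draw $\theta$ and $\phi$ independently and uniformly from $[0,2\pi)$, and put $r_l=\cos(l\theta+\phi)$. These variables are orthogonal and have mean square $1/2$. For $0\le k<T$, take $w_k=(\cos(k\theta+\phi),\sin(k\theta+\phi))^{\rm T}$, so that $d_k^j=r_{k-j}/j$. Set $w_k=0$ afterwards.

Under any linear law, $u_k$ is a fixed linear combination of the $r_l$ with $l\le k-2$. For $0\le k\le T-n$, Eq. (15) equals $u_k+s_nr_{k-1}$. Hence $\mathbb E\|z\|^2\ge(T-n)s_n^2/2$, while $\|w\|^2=T$. Letting $T\to\infty$ shows that the loss factor is at least $s_n/(4\sqrt2)\ge(\ln n)/6$. ∎

## 6 Conclusions

For linear discrete-time plants with full state measurement, positive definite weights, and a known stabilizable pair $(A,B)$, the worst-case cost of having no disturbance model is logarithmic in the number of control inputs. With a single input, as in the load-frequency example of Li et al. (2022), the factor is at most $7/2$ for any plant order. Linear laws cannot match this, since their worst-case factor has order $\log n$. The nonlinear guarantee also holds, with a small correction, when $(A,B)$ is estimated accurately from data. A tractable implementation of Algorithm 1, the best constant for one input, and the output feedback case remain open.
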